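# A Short Proof of the Euler–Transversality Characterization of Optimal Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karatzas and Sudderth characterized the optimal interior plans of a smooth, concave dynamic programming problem with finite value by an Euler equation and a transversality condition. We prove their theorem using only the tangent inequality for concave functions and Fatou's lemma. Under their hypothesis that the daily reward is nonnegative and concave on all pairs of states, the transversality condition turns out to follow from the Euler equation. A variant of the argument treats rewards defined only for available actions, where a transversality condition is really needed.

## 1 Introduction

That the Euler equation and the transversality condition suffice for optimality in concave problems is a textbook result; see Theorem 4.15 of Stokey and Lucas (1989). The necessity of the transversality condition is more delicate, and has been studied by Weitzman (1973), Ekeland and Scheinkman (1986), and Coşar and Green (2016), among others. The simplest direct argument known to us is that of Kamihigashi (2002), who shrinks the tail of an optimal path toward the origin; stochastic versions are in Kamihigashi (2003, 2005). A variational treatment of the stochastic Euler equation is given by Privileggi (1995).

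Karatzas and Sudderth (2008, Theorem 10), cited below as K&S, derived the full equivalence for interior plans from the "thrifty" and "equalizing" conditions of Dubins and Savage (1965). Their proof passes through the value function. It uses the measurability of that function, the Bellman equation, a supermartingale, value iteration, the envelope theorem and differentiation under the integral sign. For sufficiency it refers to Stokey and Lucas.

Our purpose is to give a complete proof that needs none of this. K&S take the daily reward to be nonnegative and concave on *all* pairs of states. Its tangent planes are therefore nonnegative there as well. Once the Euler equation holds, this traps the boundary term of the usual telescoping sum between two consecutive expected rewards, one of them taken with a minus sign. Optimality and transversality both follow at once. In contrast with Kamihigashi's method, transversality requires no perturbation of its own. The Euler equation itself comes from one perturbation and Fatou's lemma.

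The proof also shows that, in this model, the transversality condition and the monotonicity and sign assumptions of K&S are redundant. Mitra and Roy (2017) found a different instance of redundant transversality, for continuous policies in the one-sector growth model.

Section 2 describes the model, and Section 3 contains the whole proof. The next two sections are complements: Section 4 recovers the connection with thrifty plans, and Section 5 treats rewards defined only for available actions. An Appendix records a routine point of measurability.

## 2 Plans and paths

A *state* is a pair $(x,z)\in X\times Z$, where $X\subseteq\mathbb R^l$ and $Z\subseteq \mathbb R^k$ are Borel sets and $X$ is convex. At $(x,z)$ one chooses an *action* $y$ from a nonempty set $\Gamma(x,z)\subseteq X$ and receives the *daily reward* $F(x,y,z)$. The next state is $(y,\xi)$, where the shock $\xi$ is drawn from a Markov kernel $\mathbf q(d\xi|z)$. Rewards are discounted by $\beta\in(0,1)$. A *plan* $\pi=(\pi_1,\pi_2,\dots)$ chooses each action as a universally measurable function of the history. The *value* $V(s)$ is the supremum, over plans, of the expected total discounted reward from the state $s$.

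We use the following assumptions of K&S.

- **(A)** The graph of $\Gamma$ is Borel, and $\{(x,y):y\in\Gamma(x,z)\}$ is convex for each $z$.
- **(B)** The function $F:X\times X\times Z\to[0,\infty)$ is Borel. For each $z$ it is concave in $(x,y)$, and differentiable in $(x,y)$ on the interior of $X\times X$.
- **(C)** The value $V$ is finite.

K&S assume also that $Z$ is convex, that $F$ and its derivatives are continuous, that $\Gamma$ and $F$ are nondecreasing in $x$, and that $x\cdot D_xF\ge0$. We shall not need these conditions.

Fix the initial state $s=(x_1,z_1)$. Actions do not affect the shocks, so all plans can be run on the same Markov chain $z_1,z_2,\dots$. Let $\mathcal F_n$ be the completed $\sigma$-field generated by $z_1,\dots,z_n$. Let $\mathbb E_n$ denote conditional expectation given $\mathcal F_n$, that is, integration over the later shocks. Relations between random variables are meant almost surely.

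**Definition 1.** A *path* is a sequence $\mathbf x=(x_1,x_2,\dots)$ of $X$-valued random variables, starting at the given $x_1$, in which $x_{n+1}$ is $\mathcal F_n$-measurable. It is *feasible* if $x_{n+1}\in\Gamma(x_n,z_n)$ for all $n$. It is *interior* if $x_n\in\operatorname{int}X$ and $x_{n+1}\in\operatorname{int}\Gamma(x_n,z_n)$ for all $n$.

The feasible paths are exactly those generated by plans (see the Appendix), and a plan is called interior at $s$ if its path is interior. Thus a plan is optimal at $s$ when its path maximizes $\mathbb E\,G$ over feasible paths, where

$$
G(\mathbf x):=\sum_{n=1}^\infty\beta^{n-1}F(x_n,x_{n+1},z_n).
$$

For each outcome of the shocks, $G$ is nonnegative and concave on $X^{\mathbb N}$. The first component of any plan is a measurable rule $g(x,z)\in\Gamma(x,z)$. We fix such a rule, in order to continue paths feasibly from arbitrary states.

**Lemma 1.** *Assume* (A). *If $y\in\operatorname{int}\Gamma(x,z)$ and $u\in X$, then $y\in\Gamma((1-t)x+tu,z)$ for all sufficiently small $t>0$.*

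*Proof.* Take $v\in\Gamma(u,z)$. For small $t$, the point $w=(y-tv)/(1-t)$ lies in $\Gamma(x,z)$. Since $y=(1-t)w+tv$, the claim follows from (A). $\square$

## 3 Optimality and the Euler equation

Throughout this section we assume (A)–(C), and $\pi$ is a plan that is interior at $s$, with path $\mathbf x$. Denote its discounted reward on day $n$, and the two gradients of that reward, by

$$
r_n:=\beta^{n-1}F,\qquad p_n:=\beta^{n-1}D_xF,\qquad b_n:=\beta^{n-1}D_yF,
$$

all evaluated at $(x_n,x_{n+1},z_n)$. By (C), $\sum_n\mathbb E\,r_n<\infty$. By (B) we have the *tangent inequality*

$$
0\le\beta^{n-1}F(u,v,z_n)\le r_n+p_n\cdot(u-x_n)+b_n\cdot(v-x_{n+1}),\qquad u,v\in X. \tag{3.1}
$$

Up to powers of $\beta$, the two conditions of K&S are the *Euler equation*

$$
b_n+\mathbb E_n[p_{n+1}]=0,\qquad n\ge1, \tag{3.2}
$$

which includes the convergence of its integral, $\mathbb E_n|p_{n+1}|<\infty$, and the *transversality condition*

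$$
\lim_n\mathbb E[p_n\cdot x_n]=0. \tag{3.3}
$$

To obtain (3.2), one would like to move $x_{n+1}$ slightly and leave the rest of the path alone. For some values of the next shock this may make $x_{n+2}$ unavailable. On that event we mix the tail of the path with a feasible one, much as Kamihigashi (2002) mixes it with the zero path.

**Theorem 2.** *If the interior plan $\pi$ is optimal at $s$, then it satisfies the Euler equation.*

*Proof.* Fix $n$ and an $\mathcal F_n$-measurable vector $h$ with $x_{n+1}+h\in\Gamma(x_n,z_n)$. Consider two paths that follow $\mathbf x$ as far as $x_n$ and then move to $x_{n+1}+h$. The path $\mathbf u$ returns at once to $x_{n+2},x_{n+3},\dots$, and the path $\mathbf v$ continues by the rule $g$. For $0<t<1$ put

$$
A_t:=\{x_{n+2}\in\Gamma(x_{n+1}+th,z_{n+1})\},\qquad
\mathbf x^t:=\begin{cases}(1-t)\mathbf x+t\mathbf u&\text{on }A_t,\\ (1-t)\mathbf x+t\mathbf v&\text{off }A_t.\end{cases}
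$$

This is a path, because $A_t\in\mathcal F_{n+1}$ and the two cases agree through coordinate $n+1$. It is feasible by (A) and the definition of $A_t$. Hence

$$
\Delta_t:=\frac{G(\mathbf x^t)-G(\mathbf x)}{t}
$$

has $\mathbb E\,\Delta_t\le0$. Since $G$ is concave and nonnegative, $G(\mathbf x^t)\ge(1-t)G(\mathbf x)$. So $\Delta_t\ge-G(\mathbf x)$, an integrable lower bound.

By Lemma 1, almost every outcome belongs to $A_t$ for all small $t$. There $\mathbf x^t$ differs from $\mathbf x$ only in coordinate $n+1$, so $\Delta_t\to(b_n+p_{n+1})\cdot h$ as $t\downarrow0$. By Fatou's lemma this limit is integrable, and

$$
\mathbb E[(b_n+p_{n+1})\cdot h]\le0 .
$$

Now let $e$ be a coordinate vector, and let $\delta$ be the largest of $1,\frac12,\frac13,\dots$ for which both points $x_{n+1}\pm\delta e$ lie in $\Gamma(x_n,z_n)$. Taking $h=\pm\delta\mathbf 1_Be$ shows that $\delta(b_n+p_{n+1})\cdot e$ is integrable, with integral zero over every $B\in\mathcal F_n$. As $\delta>0$ and $b_n$ are $\mathcal F_n$-measurable, (3.2) follows. $\square$

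The next lemma is the key step. K&S, in their (3.6), use nonnegativity and concavity to bound a derivative of the value function. We apply that idea to the daily reward instead, once in each of its two arguments.

**Lemma 3.** *Suppose the Euler equation holds, and let $u$ be $\mathcal F_n$-measurable with values in $X$. Then $Y:=p_{n+1}\cdot(u-x_{n+1})$ is integrable, and*

$$
-\mathbb E\,r_{n+1}\le\mathbb E\,Y\le\mathbb E\,r_n. \tag{3.4}
$$

*Proof.* Apply (3.1) on day $n+1$ to the pair $(u,x_{n+2})$, and on day $n$ to the pair $(x_n,u)$. Together with (3.2), this gives

$$
Y\ge-r_{n+1},\qquad \mathbb E_nY=-b_n\cdot(u-x_{n+1})\le r_n .
$$

The first inequality makes $Y^-$ integrable, so we may take expectations in both. $\square$

We can now prove Theorem 10 of K&S, which is the equivalence of (a) and (c) below.

**Theorem 4.** *Assume* (A)–(C). *For a plan $\pi$ that is interior at $s$, the following are equivalent:*

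(a) *$\pi$ is optimal at $s$;*

(b) *$\pi$ satisfies the Euler equation;*

(c) *$\pi$ satisfies the Euler equation and the transversality condition.*

*Proof.* Theorem 2 shows that (a) implies (b), and (c) contains (b). Assume (b).

To prove (a), let $\mathbf u$ be any feasible path and set $c_n:=\mathbb E[p_n\cdot(u_n-x_n)]$. Then $c_1=0$, each $c_n$ is finite by Lemma 3, and $\mathbb E[b_n\cdot(u_{n+1}-x_{n+1})]=-c_{n+1}$ by (3.2). Summing (3.1) in the usual way and using (3.4), we get

$$
\mathbb E\sum_{n=1}^N\beta^{n-1}F(u_n,u_{n+1},z_n)
\le\sum_{n=1}^N\mathbb E\,r_n-c_{N+1}
\le\sum_{n=1}^{N+1}\mathbb E\,r_n
\le\mathbb E\,G(\mathbf x).
$$

Let $N\to\infty$ to obtain (a).

To prove (c), note that $\mathbb E\,r_n\to0$. By Lemma 3,

$$
\mathbb E[p_n\cdot(a-x_n)]\to0
$$

for every constant $a\in X$, and hence for every affine combination $a$ of points of $X$. Since $X$ has an interior point, $a=0$ is such a combination. This gives (3.3). $\square$

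**Remark 1.** The position of the origin plays no role here. By contrast, the proof of Theorem 9 in K&S evaluates $V$ at $x=0$, and the sufficiency argument of Stokey and Lucas uses nonnegative states.

## 4 Thrifty plans

The same perturbation yields the characterization of thrifty plans in Theorem 8 of K&S. To define these plans we need a standard fact, which is used only in this section. In a Borel model with nonnegative rewards, $V$ is universally measurable and satisfies the Bellman equation

$$
V(x,z)=\sup_{y\in\Gamma(x,z)}\Big(F(x,y,z)+\beta\int_ZV(y,\xi)\,\mathbf q(d\xi|z)\Big); \tag{4.1}
$$

see Strauch (1966) or Chapter 9 of Bertsekas and Shreve (1978). Under (A) and (B), $V(\cdot,z)$ is concave, as one sees by mixing feasible paths from two initial states. For $N\ge0$ let

$$
G_N(\mathbf u):=\sum_{n=1}^N\beta^{n-1}F(u_n,u_{n+1},z_n)+\beta^NV(u_{N+1},z_{N+1}).
$$

By (4.1), for a feasible path the numbers $\mathbb E\,G_N(\mathbf u)$ decrease from $V(s)$ to a limit that is at least $\mathbb E\,G(\mathbf u)$.

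**Definition 2.** A plan with path $\mathbf u$ is *thrifty* at $s$ if this limit is $V(s)$, and *equalizing* at $s$ if it is $\mathbb E\,G(\mathbf u)$.

Thus a plan is optimal exactly when it has both properties. This is the criterion of Dubins and Savage (1965) and Blackwell (1970).

**Theorem 5.** *Assume* (A)–(C). *A plan that is interior at $s$ is thrifty at $s$ if and only if it satisfies the Euler equation. In that case it is also equalizing, and it satisfies the envelope equation*

$$
D_xV(x_n,z_n)=D_xF(x_n,x_{n+1},z_n),\qquad n\ge1 .
$$

*Proof.* If the plan is thrifty, its path maximizes $\mathbb E\,G_{n+1}$ over feasible paths, with finite maximum $V(s)$. The function $G_{n+1}$ is nonnegative and concave, and involves coordinate $n+1$ only through the rewards of days $n$ and $n+1$. These are the only properties of $G$ used in proving Theorem 2, so (3.2) holds. Conversely, (3.2) makes the plan optimal by Theorem 4, hence thrifty and equalizing.

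For the envelope equation we follow Benveniste and Scheinkman (1979). Since $\mathbb E\,G_N(\mathbf x)$ is constant in $N$, the action $x_{n+1}$ attains the supremum in (4.1) at $(x_n,z_n)$. Therefore

$$
V(u,z_n)-V(x_n,z_n)\ge F(u,x_{n+1},z_n)-F(x_n,x_{n+1},z_n)
$$

whenever $x_{n+1}\in\Gamma(u,z_n)$. By Lemma 1 this holds on an initial segment of every ray from $x_n$. So every supergradient of $V(\cdot,z_n)$ at $x_n$ equals $D_xF(x_n,x_{n+1},z_n)$. At an interior point of its domain a concave function has a supergradient, and it is differentiable there if the supergradient is unique (Rockafellar, 1970, Theorems 23.4 and 25.1). $\square$

## 5 Rewards defined only for available actions

Assumption (B) is a real restriction. In many economic models $F(x,y,z)$ is given only for $y\in\Gamma(x,z)$, and then the Euler equation alone need not imply optimality. For example, take $X=[0,\infty)$, $\Gamma(x)=[0,x]$ and $F(x,y)=\sqrt{x-y}$. If $0<c<(1-\beta^2)x_1$, the path with $x_n-x_{n+1}=c\beta^{2(n-1)}$ is interior and satisfies the Euler equation, but increasing $c$ improves it.

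A variant of our argument covers such models. Replace (B) by:

- **(B′)** The function $F$ is Borel and nonnegative on the graph of $\Gamma$. For each $z$ it is concave on $\{(x,y):y\in\Gamma(x,z)\}$ and differentiable in the interior of this set.

Along an interior path, $(x_n,x_{n+1})$ lies in that interior, by Lemma 1 and convexity. So $r_n,p_n,b_n$ are defined as before, and (3.1) holds whenever $v\in\Gamma(u,z_n)$. Put

$$
\tau_n:=\sup_{u\in X}\;p_n\cdot(x_n-u)\ \ge0 .
$$

The supremum may be taken over a fixed countable dense subset $D$ of $X$.

**Theorem 6.** *Assume* (A), (B′) *and* (C). *A plan that is interior at $s$ is optimal at $s$ if and only if it satisfies the Euler equation and $\mathbb E\,\tau_n\to0$.*

If $0\in X$ and $p_n\cdot x_n\ge0$, then $0\le p_n\cdot x_n\le\tau_n$, so (3.3) is necessary for optimality. If $0\in X\subseteq[0,\infty)^l$ and $F$ is nondecreasing in $x$, then $\tau_n=p_n\cdot x_n$, and the theorem is exactly the characterization by (3.2) and (3.3).

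*Proof.* Suppose the plan is optimal. Fix $n$ and $u\in D$, and set

$$
h:=u-x_{n+1},\qquad W:=\mathbb E_{n+1}\sum_{k>n}r_k .
$$

Let $v_{n+1}=u,v_{n+2},\dots$ follow the rule $g$. Take $\varepsilon\in(0,1)$ and an event $B\in\mathcal F_n$ on which $x_{n+1}+\varepsilon h\in\Gamma(x_n,z_n)$.

For $0<t<\varepsilon$, form a feasible path $\mathbf x^t$ by changing $\mathbf x$ on $B$ as follows. Move from $x_n$ to $x_{n+1}+th$. Then return to $x_{n+2},x_{n+3},\dots$ if doing so is feasible and lowers the discounted reward of day $n+1$ by at most $tW$. Otherwise follow $(1-t)x_k+tv_k$ for $k\ge n+2$.

By concavity and nonnegativity, the loss on day $n$ is at most $tr_n/\varepsilon$. In either case, the expected loss after day $n$, given $\mathcal F_{n+1}$, is at most $tW$. By Lemma 1, the first case applies for all small $t$ when $p_{n+1}\cdot h>-W$. Thus $\Delta_t:=\mathbb E_{n+1}[G(\mathbf x^t)-G(\mathbf x)]/t$ vanishes off $B$, has nonpositive mean, and on $B$ satisfies

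$$
\Delta_t\ge-\frac{r_n}{\varepsilon}-W,\qquad
\liminf_{t\downarrow0}\Delta_t\ge b_n\cdot h+\max\{p_{n+1}\cdot h,-W\}\ge-\frac{r_n}{\varepsilon}-W .
$$

Apply Fatou's lemma. Since $B$ and $\varepsilon$ are arbitrary and the path is interior, we obtain

$$
b_n\cdot h+\mathbb E_n\max\{p_{n+1}\cdot h,-W\}\le0 . \tag{5.1}
$$

Fix a history $z_1,\dots,z_n$ for which $\mathbb E_nW<\infty$ and (5.1) holds for all $u\in D$. Because $x_{n+1}\in\operatorname{int}X$, finitely many of the vectors $h$ contain a ball about $0$ in their convex hull. For each of them (5.1) gives $\mathbb E_n(p_{n+1}\cdot h)^+<\infty$, so $\mathbb E_n|p_{n+1}|<\infty$. It then gives $(b_n+\mathbb E_np_{n+1})\cdot h\le0$ for each of them, which forces (3.2).

Substituting (3.2) into (5.1) shows that $p_{n+1}\cdot h\ge-W$ for every $u\in D$. Hence $\tau_{n+1}\le W$, and

$$
\mathbb E\,\tau_{n+1}\le\sum_{k>n}\mathbb E\,r_k\to0 .
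$$

The converse is the classical telescoping argument. Let $\mathbf u$ be a feasible path with discounted rewards $r'_n$, and put

$$
S_n:=p_n\cdot(u_n-x_n)+\sum_{k<n}(r_k'-r_k).
$$

Then $S_1=0$, and (3.1) and (3.2) give $\mathbb E_nS_{n+1}\le S_n$. For large $N$, the variable $S_N\ge-\tau_N-G(\mathbf x)$ has integrable negative part. Conditioning backward, we see that $S_{N-1},\dots,S_1$ do too, and that $\mathbb E\,S_N\le0$. Therefore

$$
\sum_{k<N}\mathbb E\,r'_k\le\mathbb E\,G(\mathbf x)+\mathbb E\,\tau_N .
$$

Letting $N\to\infty$ proves optimality. $\square$

## 6 Appendix on measurability

We check that plans and feasible paths correspond. A universally measurable function agrees almost everywhere with a Borel function, under any given Borel probability measure. Applying it to an $\mathcal F_n$-measurable random vector therefore gives an $\mathcal F_n$-measurable result. By induction, every plan generates a feasible path, and continuation by the rule $g$ preserves the measurability required in Definition 1.

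Conversely, let $\mathbf x$ be a feasible path. Write $x_{n+1}=\varphi_n(z_1,\dots,z_n)$ almost surely, with $\varphi_n$ Borel. Let $\pi_n$ choose $\varphi_n(z_1,\dots,z_n)$ when that action is available at the current state, and use $g$ otherwise. Since the graph of $\Gamma$ is Borel, this is a universally measurable plan, and it generates $\mathbf x$ almost surely.
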